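# Almost-lossless compression of a low-rank tensor with pixel-valued entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order in the rank, the worst-case limit of compressing a tensor of order $N\ge 3$ that has entries in $\{0,\dots,q-1\}$ and a low-rank canonical polyadic decomposition with arbitrary real factors. Per component and per unit of side length, the cost is $(N-1)\log 2$ for $q=2$ and $\log\bar q+(N-2)\log 3$ for $q\ge3$, where $\bar q$ is the largest odd integer not exceeding $q$.

## 1. Introduction

Vu [10] found the limit of almost-lossless compression of a random $n\times\dots\times n$ tensor of order $N$ with $R$ rank-one components. In that model the factor matrices have independent entries on given finite alphabets, and the cost is $n$ times the sum of $NR$ entropies. It is remarked there that for images and videos one knows the alphabet of the *tensor*, namely $\{0,\dots,255\}$, while alphabets for the *factors* are hard to choose.

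This suggests reversing the question. Suppose we only know that the entries lie in $\{0,\dots,q-1\}$ and that the real rank is at most $R$. How much information can such a tensor hold? Linear algebra bounds the cost by $nNR\log q$ nats as $n\to\infty$. We show that for $N\ge3$ the true cost is $nR(\log\mu+o(1))$, where $o(1)\to0$ as $R\to\infty$ and

$$
\mu=\begin{cases}2^{N-1},& q=2,\\ 3^{N-2}\,q,& q\ge3\text{ odd},\\ 3^{N-2}\,(q-1),& q\ge4\text{ even}.\end{cases}\tag{1.1}
$$

Thus the term $\log q$ is paid once per component, whatever the order. For an 8-bit grayscale video the cost per component is $\log_2765\approx9.58$ bits per unit of side length, instead of 24.

The problem amounts to maximizing the product of the numbers of distinct slices in the $N$ modes. The closest earlier result is due to Kupavskii and Weltge [5], who proved that for binary matrices of rank $R$ the maximum is $(R+1)2^R$. For $N\ge3$ we know of no earlier improvement on the exponent in the bound $q^{NR}$.

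The difficulty lies in the converse. The formula fails for limits of rank-$R$ tensors, so it cannot be deduced from the ranks of unfoldings. We instead count slices as lattice points and charge the lengths of lattice directions to the rank. The main new tool is a weighted form of the substitution method [7, 1]. A theorem of Hunter, Milojević, Sudakov and Tomon [4] on constant submatrices then removes the contribution of one of the $N$ modes.

Section 2 gives the definitions and reduces compression to the counting of slices. Section 3 treats rank one. Section 4 contains two examples: the asymptotically optimal construction, and an obstacle that a converse must overcome. The main result, Theorem 5.8, is proved in Section 5.

## 2. Preliminaries

Throughout, $N\ge3$ and $q\ge2$ are fixed, $\bar q$ is the largest odd integer not exceeding $q$, and logarithms are natural. The *rank* of a real tensor $\mathbf T$ is the least number of outer products $\mathbf a_1\circ\dots\circ\mathbf a_N$ of real vectors whose sum is $\mathbf T$. We say that $\mathbf T$ is *$q$-level* if its entries lie in $\{0,\dots,q-1\}$.

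Let $\mathcal T_n$ be the set of $q$-level $n\times\dots\times n$ tensors of order $N$ and rank at most $R$. A *source* is a sequence of probability distributions, one on each $\mathcal T_n$. As in [10], $R$ is fixed while $n\to\infty$.

**Definition 2.1.** A number $C$ is *achievable* for a source if there are mappings $\phi_n\colon\mathcal T_n\to\mathcal M_n$ and $\psi_n\colon\mathcal M_n\to\mathcal T_n$ with
$$
\limsup_{n\to\infty}\frac1n\log|\mathcal M_n|\le C,\qquad \Pr\{\psi_n(\phi_n(\mathbf T))\ne\mathbf T\}\to0 .
$$
The *threshold* of the source is the infimum of such $C$. We write $C^\star(R)$ for the supremum of the thresholds of all sources.

A *mode-$i$ slice* of a tensor is obtained by fixing its $i$-th index.

**Definition 2.2.** Let $k_i(\mathbf T)$ be the number of distinct mode-$i$ slices of $\mathbf T$. Let $K(R)$ be the maximum of $\prod_i k_i(\mathbf T)$ over all $q$-level tensors of order $N$, of any size, with rank at most $R$.

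For a nonempty set $B$ of vectors, we call $\operatorname{span}(B-B)$ its *direction space* and denote the dimension of this space by $\dim B$. Some $\dim B$ coordinates separate the points of $B$. Hence
$$
|B|\le q^{\dim B}\quad\text{if every coordinate takes at most $q$ values on $B$.}\tag{2.1}
$$
In particular $k_i(\mathbf T)\le q^R$ and $K(R)\le q^{NR}$.

**Proposition 2.3.** *We have $|\mathcal T_n|=\Theta(K(R)^n)$ as $n\to\infty$, and $C^\star(R)=\log K(R)$.*

*Proof.* Deleting repeated slices from $\mathbf T\in\mathcal T_n$ leaves a $q$-level tensor $\mathbf G$ of size $k_1\times\dots\times k_N$ and rank at most $R$. We have
$$
T_{j_1,\dots,j_N}=G_{\sigma_1(j_1),\dots,\sigma_N(j_N)}
$$
for some maps $\sigma_i\colon[1:n]\to[1:k_i]$. The number of possible $\mathbf G$ is bounded independently of $n$, so $|\mathcal T_n|=O(K(R)^n)$.

Conversely, take $\mathbf G$ without repeated slices and with $\prod_ik_i=K(R)$. Put $\sigma_i(j)=j$ for $j\le k_i$ and choose the other values freely. This gives $\prod_ik_i^{\,n-k_i}$ distinct members of $\mathcal T_n$.

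Indexing all of $\mathcal T_n$ achieves $\log K(R)$ for every source, with no error. For the uniform source, any scheme succeeds with probability at most $|\mathcal M_n|/|\mathcal T_n|$, so no smaller number is achievable. ∎

**Remark 2.4.** In the model of [10], each entry of the tensor is a sum of $R$ independent nonconstant random variables, so it takes at least $R+1$ values. That model therefore produces $q$-level tensors only when $R<q$. Our upper bounds apply to it in that range, and to arbitrarily dependent factors at every rank.

## 3. Rank-one compression

The rank-one case shows why $\log q$ is paid only once. We use the inequality
$$
\prod_{i=1}^k(1+cu_i)\le(1+c)^{k-1}\Big(1+c\prod_{i=1}^ku_i\Big),\qquad c\ge0,\ u_i\ge1.\tag{3.1}
$$
It follows by induction from the identity $(1+c)(1+cxy)-(1+cx)(1+cy)=c(x-1)(y-1)$.

**Theorem 3.1.** $C^\star(1)=\log q+(N-1)\log2$.

*Proof.* The tensor $(0,1,\dots,q-1)\circ(0,1)\circ\dots\circ(0,1)$ shows that $K(1)\ge2^{N-1}q$.

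For the converse, let $\mathbf T\ne\mathbf 0$ be $q$-level and of rank one. Each factor is proportional to a fiber of $\mathbf T$. So $\mathbf T=c\,\mathbf a_1\circ\dots\circ\mathbf a_N$, where each $\mathbf a_i$ has nonnegative integer entries with greatest common divisor 1. The entries of the outer product also have greatest common divisor 1, so $c$ is a positive integer. If $u_i$ is the largest entry of $\mathbf a_i$, then $\prod_iu_i\le q-1$ and $k_i\le1+u_i$. Now (3.1) gives $\prod_ik_i\le2^{N-1}q$. ∎

**Remark 3.2.** The modes share a multiplicative budget, and it is best to spend all of it on one mode. With several components this argument breaks down, since large or irrational components can add up to a $q$-level tensor.

## 4. Examples of multi-component compression

*Example 1.* Let $q\ge3$, $\ell=(\bar q-1)/2$ and $R\ge2$. We index each mode by vectors in $\mathbb R^{R-1}$, namely
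$$
\mathbf x_1\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_{R-1}\},\qquad \mathbf x_2\in\{-\ell,\dots,\ell\}^{R-1},\qquad \mathbf x_3,\dots,\mathbf x_N\in\{-1,0,1\}^{R-1},
$$
and put
$$
T(\mathbf x_1,\dots,\mathbf x_N)=\ell+\sum_{r=1}^{R-1}x_{1r}x_{2r}\cdots x_{Nr}.
$$
The first mode selects at most one term of the sum, so $\mathbf T$ is $q$-level. Its rank is at most $R$. Each coordinate $x_{ir}$ can be read from the slice indexed by $\mathbf x_i$, so all slices are distinct. Hence
$$
K(R)\ge R\,\mu^{R-1}.\tag{4.1}
$$
For $q=2$ we drop the offset $\ell$, use $R$ terms, and take $\mathbf x_2,\dots,\mathbf x_N\in\{0,1\}^R$. This gives $K(R)\ge(R+1)\mu^R$, so (4.1) holds again. With two modes, the binary construction is the extremal example of [5].

*Example 2.* Let $N=3$ and $q=256$. For $r\in[1:R-1]$ and $\mathbf y,\mathbf z\in\{0,\dots,127\}^{R-1}$, put
$$
T(r,\mathbf y,\mathbf z)=y_r+z_r=\lim_{\delta\to0}\frac{(1+\delta y_r)(1+\delta z_r)-1}{\delta}.
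$$
This tensor is 256-level and is a limit of tensors of rank at most $R$. In particular, all its unfoldings have rank at most $R$. Yet $k_2k_3=16384^{R-1}$, whereas $\mu=765$. A converse matching Example 1 must therefore use a lower bound on rank that is not preserved under limits.

## 5. Compression of a multi-component tensor

Fix a $q$-level tensor $\mathbf T$ of rank at most $R$, and put
$$
m=\frac{q-1}2,\qquad \rho=R+1.
$$
Subtracting $m$ from every entry gives a tensor of rank at most $\rho$, which we view as a multilinear form.

The *$i$-th kernel* of a multilinear form consists of the vectors which, placed in the $i$-th argument, make it vanish identically. The form is *concise* if all its kernels are zero. Passing to quotients by subspaces of the kernels does not change the rank. We thus obtain a concise form
$$
F(x_1,\dots,x_N)=\sum_{r=1}^{\rho}f_{1r}(x_1)\cdots f_{Nr}(x_N),\qquad x_i\in V_i,\tag{5.1}
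$$
where the $f_{ir}$ are linear functionals. Here $V_i$ is the span of the set $A_i$ of distinct mode-$i$ slices of the centered tensor. We have $|A_i|=k_i(\mathbf T)$ and
$$
F(a_1,\dots,a_N)\in\{-m,-m+1,\dots,m\}\qquad\text{for all }a_i\in A_i.\tag{5.2}
$$
By conciseness, $f_{i1},\dots,f_{i\rho}$ separate the points of $V_i$. In particular $\dim V_i\le\rho$.

We first look for a replacement of the bound $k_i\le1+u_i$ of Section 3. Let $B\subseteq A_i$ be nonempty. The elements of $B-B$ are integer arrays, so they generate a lattice $\Lambda(B)$ of rank $\dim B$. For nonzero $v\in\Lambda(B)$ define
$$
u_B(v)=\max\{u: 2uv\in\operatorname{conv}(B-B)\}.
$$

The following auxiliary estimate is a weak form of an inequality conjectured by Betke, Henk and Wills [2]. Published bounds such as [3, 9] can lose a factor exponential in the dimension, which would change our constant, so we include a proof. The slicing step comes from Minkowski's proof of his second theorem, see [3].

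**Lemma 5.1.** *Let $d=\dim B$. There are linearly independent $v_1,\dots,v_d\in\Lambda(B)$ with $|B|\le\prod_{j=1}^d(1+2u_B(v_j))$.*

*Proof.* Put $D=\operatorname{conv}(B-B)$. Choose $v_j$ to maximize $u_B$ among the lattice vectors outside $E_{j-1}=\operatorname{span}(v_1,\dots,v_{j-1})$. Let $s_0=0$ and $s_j=1/(1+2u_B(v_j))$, so that $s_0\le s_1\le\dots\le s_d<1$.

We prove the following by induction on $j$. Let $B'\subseteq B$ be nonempty, and let $L$ be a nonempty compact convex set with $L-L\subseteq D$. Suppose that each of $B'$ and $L$ lies in a translate of $E_j$. Then $c=|B'|s_1\cdots s_j$ satisfies $c\le1$, and
$$
\operatorname{vol}_j\big((1-s)B'+sL\big)\ge c\operatorname{vol}_j(L)\qquad\text{for }s_j\le s\le1.\tag{5.3}
$$
The lemma is the assertion $c\le1$ for $j=d$ and $B'=B$. The case $j=0$ is trivial.

Let $j\ge1$, and first take $s=s_j$. We may assume $\operatorname{vol}_j(L)>0$. Split $B'$ into layers $B_z$ parallel to $E_{j-1}$. If $b$ and $b'$ lie in different layers, then $(1-s)b+sL$ and $(1-s)b'+sL$ have disjoint relative interiors. Otherwise
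$$
\tfrac{1-s}{s}(b-b')=2u_B(v_j)(b-b')
$$
would lie in the relative interior of $L-L$. This would give $u_B(b-b')>u_B(v_j)$, contrary to the choice of $v_j$.

Now cut $L$ into sections $L_y$ parallel to $E_{j-1}$. The sections of $(1-s)B_z+sL$ are the sets $(1-s)B_z+sL_y$, with heights scaled by $s$. By Fubini's theorem and the induction hypothesis,
$$
\operatorname{vol}_j\big((1-s)B_z+sL\big)\ge s\,|B_z|\,s_1\cdots s_{j-1}\operatorname{vol}_j(L).
$$
Summing over the layers proves (5.3) for $s=s_j$.

To see that $c\le1$, let $g$ be the average of the points of $B'$. Then $b-g\in(1-1/|B'|)D$ for all $b\in B'$. Hence
$$
L_0=\operatorname{conv}\Big(B'\cup\big(g+\tfrac1{2|B'|}(D\cap E_j)\big)\Big)
$$
satisfies $L_0-L_0\subseteq D$. It has positive $j$-dimensional volume and contains $(1-s_j)B'+s_jL_0$. The case just proved gives $c\le1$.

Finally, for $s>s_j$ write $1-s=(1-\tau)(1-s_j)$. Since $L$ is convex,
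$$
(1-s)B'+sL=(1-\tau)\big((1-s_j)B'+s_jL\big)+\tau L.
$$
By the Brunn–Minkowski inequality, this set has volume at least $c^{1-\tau}\operatorname{vol}_j(L)\ge c\operatorname{vol}_j(L)$. ∎

Next we show that lattice directions which interact through $F$ share a multiplicative budget. For even $q$ we also need to exploit parity, and this requires a mild regularity condition.

**Definition 5.2.** A finite nonempty set $B$ is *spread* if every affine hyperplane that contains at least $\frac49|B|$ of its points contains all of them.

**Lemma 5.3.** *Let $q\ge3$ and let $J\subseteq[1:N]$ be nonempty. For $i\in J$, let $B_i\subseteq A_i$ be spread, let $0\ne v_i\in\Lambda(B_i)$, and put $u_i=u_{B_i}(v_i)$. Suppose that $F$ does not vanish identically when its arguments in $J$ are fixed to the $v_i$. Then*
$$
\prod_{i\in J}(1+2u_i)\le\begin{cases}q,&|J|=1,\\ 3^{|J|-1}\bar q,&|J|\ge2.\end{cases}
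$$

*Proof.* For $I\subseteq J$ put $u_I=\prod_{i\in I}u_i$. For nonempty $I$, let $M_I$ be the maximum of $|F|$ when the arguments in $I$ are the $v_i$ and the others range over the sets $A_i$. By (5.2), $M_I$ is an integer. It is positive because each $A_i$ spans $V_i$.

Each $u_iv_i$ lies in $\operatorname{conv}(A_i\cup-A_i)$. By multilinearity, $u_IM_I\le m$ and $u_{I'}M_{I\cup I'}\le M_I$ for disjoint nonempty $I,I'\subseteq J$. Therefore
$$
u_I\le m,\qquad u_I\lceil u_{I'}\rceil\le m.\tag{5.4}
$$
The first inequality holds for every nonempty $I$ and settles the case $|J|=1$. Let $G=\{i\in J:u_i>1\}$. By (3.1), the product in the lemma is at most $3^{|J|-1}(1+2u_G)\le3^{|J|-1}q$. This settles odd $q$.

From now on $q\ge4$ is even and $|J|\ge2$. Thus $\bar q=2m$ and $m\in\frac12+\mathbb Z$.

*Case 1: $|G|\ge2$.* Split $G$ into two nonempty parts with products $x$ and $y$, where $1<x\le y$. By (3.1) it suffices to show that
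$$
(1+2x)(1+2y)\le6m.\tag{5.5}
$$
By (5.4) we have $xy\le m$ and $2y\le m$, so $m\ge\frac52$.

If $y>2$, then also $3x\le m$ and $m>4$. The left side of (5.5) is then at most $1+\frac23m+m+4m\le6m$.

If $y\le2$, the left side is at most $\min\{(1+m)^2,25\}$. We have $(1+m)^2\le6m$ for $m=\frac52$ and $m=\frac72$, and $25\le6m$ for $m\ge\frac92$.

*Case 2: $|G|\le1$.* Renumber the modes so that $1,2\in J$ and $y=u_1$ is the largest of the $u_i$. Put $x=u_2\le1$. Again it suffices to prove (5.5), which is immediate if $y\le m-\frac12$.

Otherwise $\lceil y\rceil\ge q/2$, and (5.4) gives $1+2x\le3-2/q$. We claim that $y\le m-\frac15$. Given the claim, and since $q\ge4$,
$$
(1+2x)(1+2y)\le\Big(3-\frac2q\Big)\Big(q-\frac25\Big)=3q-\frac{16}5+\frac4{5q}\le3q-3=6m.
$$

To prove the claim, suppose that $y>m-\frac15$. Choose $a_i\in A_i$ for $i\ge3$ so that the bilinear form $f=F(\cdot,\cdot,a_3,\dots,a_N)$ satisfies $f(v_1,v_2)\ne0$. On $B_2$, the functional $\varphi=f(v_1,\cdot)$ is nonconstant and integer-valued, with $|\varphi|\le m/y<2$. Let
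$$
X=\{b\in B_2:\varphi(b)=\pm1\}.
$$
This set is nonempty. Also $X\ne B_2$, since otherwise one of the hyperplanes $\varphi=\pm1$ would contain at least half of $B_2$ but not all of it. The hyperplane $\varphi=0$ does not contain $B_2$, so $|X|>\frac59|B_2|$.

By the definition of $y$, there is a random pair $(a,a')$ of points of $B_1$ with $\mathbb E(a-a')=2yv_1$. For every $b\in X$,
$$
\mathbb E\Big[\big(m-\varphi(b)f(a,b)\big)+\big(m+\varphi(b)f(a',b)\big)\Big]=2m-2y<\frac25.
$$
Both summands are nonnegative integers by (5.2). Averaging over $b\in X$, we find a point $a^*\in B_1$ and a sign $\sigma$ such that
$$
f(a^*,b)=\sigma m\,\varphi(b)
$$
holds for more than $\frac45|X|>\frac49|B_2|$ points $b$. This equation is linear in $b$. It fails on $B_2\setminus X$, because $f(a^*,b)\in\frac12+\mathbb Z$ cannot be zero. This contradicts the assumption that $B_2$ is spread. ∎

Lemma 5.3 concerns one direction from each mode. We need to add up these constraints and pay only once per component, although the directions need not be aligned with the decomposition (5.1).

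**Definition 5.4.** A *filtration* of a finite-dimensional space $V$ is a nonincreasing, left-continuous family of subspaces $(V^t)_{t\ge0}$ with $V^0=V$ and $V^t=0$ for large $t$. Its *mass* is $\int_0^\infty\dim V^t\,dt$. For $\theta\ge0$, a multilinear form on filtered spaces $V_1,\dots,V_N$ is *$\theta$-bounded* if it vanishes on $V_1^{t_1}\times\dots\times V_N^{t_N}$ whenever $\sum_it_i>\theta$.

The classical substitution method [7, 1] removes a component by restricting one argument to a hyperplane. The next lemma is a weighted version of it. This is the step that separates rank from its limits, as Example 2 requires.

**Lemma 5.5.** *If a concise multilinear form $F$ is $\theta$-bounded, then the total mass of the $N$ filtrations is at most $\theta\operatorname{rank}F$.*

*Proof.* Let $P_i=\bigcup_{t>0}V_i^t$, and let $W$ be the total mass. We prove a stronger statement by induction on $\sum_i\dim P_i$:

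> If $F$ is $\theta$-bounded and each $P_i$ meets the $i$-th kernel of $F$ only in $0$, then there are complements $Z_i$ of $P_i$ in $V_i$ such that $W\le\theta\,(\operatorname{rank}F-\operatorname{rank}F|_{Z_1\times\dots\times Z_N})$.

This is trivial if all $P_i$ are zero, so assume $P_1\ne0$. Let $\omega>0$ be the largest $t$ with $V_1^t\ne0$, and take $0\ne v\in V_1^\omega$. Since $v$ is not in the first kernel, $\omega\le\theta$.

In a shortest decomposition of $F$, some term has a first factor that does not vanish at $v$. Let $H$ be the kernel of that factor, and let $F'$ be the restriction of $F$ to $H\times V_2\times\dots\times V_N$. Then $\operatorname{rank}F'\le\operatorname{rank}F-1$.

Put $Q_1=0$. For $i\ge2$, let $Q_i$ be the intersection of $P_i$ with the $i$-th kernel of $F'$. Consider the auxiliary filtrations of the $V_i$ given by $V_i^t\cap Q_i$ for $t>0$, and let $M$ be their total mass. We claim that
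$$
\omega+M\le\theta\,(\operatorname{rank}F-\operatorname{rank}F').\tag{5.6}
$$
This is clear if $M=0$, so let $M>0$.

Suppose that $F(x_1,\dots,x_N)\ne0$ and that $x_i\in Q_i$ for some $i\ge2$. Write $x_1=cv+h$ with $h\in H$. The part $h$ contributes nothing, so $F(v,x_2,\dots,x_N)\ne0$. It follows that $F$ is $(\theta-\omega)$-bounded for the auxiliary filtrations.

Since $\sum_i\dim Q_i<\sum_i\dim P_i$, the induction hypothesis gives complements $Z_i'$ of the $Q_i$, with $Z_1'=V_1$, such that
$$
M\le(\theta-\omega)\Delta,\qquad \Delta=\operatorname{rank}F-\operatorname{rank}F|_{Z_1'\times\dots\times Z_N'}.
$$
As $M>0$, the integer $\Delta$ is at least 1. Hence $\omega+M\le\theta\Delta$. The spaces $Q_i$ lie in the kernels of $F'$, so
$$
\operatorname{rank}F'=\operatorname{rank}F|_{H\times Z_2'\times\dots\times Z_N'}\le\operatorname{rank}F-\Delta.
$$
This proves (5.6).

The form $F'$ descends to a form $\bar F$ of the same rank on $H\times V_2/Q_2\times\dots\times V_N/Q_N$. Filter $H$ by $V_1^t\cap H$, and filter each quotient by the images of the $V_i^t$. Then $\bar F$ is $\theta$-bounded.

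Since $v\in V_1^t\setminus H$ for all $t\le\omega$, the new total mass is $W-\omega-M$. The spaces $P_1\cap H$ and $P_i/Q_i$ meet the kernels of $\bar F$ only in $0$, and their total dimension is less than $\sum_i\dim P_i$. By induction they have complements $\bar Z_i$ with
$$
W-\omega-M\le\theta\,\big(\operatorname{rank}F'-\operatorname{rank}\bar F|_{\bar Z_1\times\dots\times\bar Z_N}\big).
$$
Put $Z_1=\bar Z_1$, and for $i\ge2$ lift $\bar Z_i$ isomorphically to a subspace $Z_i\subseteq V_i$. Each $Z_i$ is a complement of $P_i$, and the restrictions of $F$ and $\bar F$ to these complements have the same rank. Adding (5.6) completes the induction. ∎

These three lemmas will give the base $3\mu$ when $q\ge3$. To remove the factor 3, we must show that one mode per component is essentially lost, as the selecting mode is in Example 1. We use the following special case of a known theorem, which builds on work of Lovett [6] on the log-rank problem.

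**Theorem 5.6** ([4, Theorem 1.13]). *There is an absolute constant $c_0$ with the following property. Every matrix of rank at most $h$ with entries in $\{0,\dots,q-1\}$ has a constant submatrix containing at least a fraction $e^{-c_0q\sqrt h}$ of the rows and at least this fraction of the columns.*

The dimension count in the next lemma is a relative of Tao's lemma on the slice rank of a diagonal tensor [8].

**Lemma 5.7.** *Let $0<\epsilon\le1$. There are nonempty sets $B_i\subseteq A_i$ with direction spaces $U_i$, and subspaces $Y_i\subseteq U_i$, with the following properties.*

1. *$\log|B_i|\ge\log|A_i|-\epsilon\rho$ for every $i$.*
2. *$F(x_1,\dots,x_N)=0$ if $x_i\in U_i$ for all $i$ and $x_i\in Y_i$ for some $i$.*
3. *With $p_i=\dim U_i-\dim Y_i$ and some $\eta=O_{N,q}(\epsilon^{-N}\log\rho)$,*
$$
\sum_i\dim U_i+\frac{N-2}{N}\sum_ip_i\le(N-1)(\rho+\eta).\tag{5.7}
$$

*Proof.* Choose $B_i$ to maximize $\log|B|-\epsilon\dim B$ over the nonempty subsets $B$ of $A_i$. Comparison with $B=A_i$ gives the first property. Comparison with a nonempty $B'\subseteq B_i$ gives
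$$
|B'|\le e^{-\epsilon(\dim B_i-\dim B')}|B_i|.\tag{5.8}
$$

Let $S$ be the set of $r\in[1:\rho]$ such that for no $i$ does $f_{ir}$ vanish identically on $B_i$. Put
$$
Y_i=\{x\in U_i: f_{ir}(x)=0\text{ for all }r\in S\}.
$$
The terms of (5.1) with $r\notin S$ vanish on $\prod_i\operatorname{span}B_i$. This gives the second property.

The points of $Y_i$ are separated by those $f_{ir}$ with $r\notin S$ that do not vanish identically on $B_i$. Each $r\notin S$ occurs in this way for at most $N-1$ modes. Hence
$$
\sum_i\dim Y_i\le(N-1)(\rho-|S|).\tag{5.9}
$$

It remains to bound the $p_i$. Fix $b_i\in B_i$ for $i\ge3$, and let $h$ be the rank of the bilinear form $F(\cdot,\cdot,b_3,\dots,b_N)$ on $U_1\times U_2$. Consider the matrix with entries $F(b_1,\dots,b_N)+m$, indexed by $(b_1,b_2)\in B_1\times B_2$. It is $q$-level. Its rank is at most $h+2$, since it is a matrix of rank $h$ plus a function of $b_1$ plus a function of $b_2$.

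Theorem 5.6 gives a constant submatrix $B_1'\times B_2'$. The bilinear form vanishes on the product of the direction spaces of $B_1'$ and $B_2'$. So $h$ is at most the sum of their codimensions in $U_1$ and $U_2$. By (5.8),
$$
h\le2c_0q\sqrt{h+2}/\epsilon,\qquad\text{and therefore}\qquad h=O(q^2/\epsilon^2).\tag{5.10}
$$

Let $r\in S$. The zero set of $f_{ir}$ in $B_i$ is empty or has smaller dimension than $B_i$. By (5.8), $f_{ir}$ is nonzero on a fraction at least $1-e^{-\epsilon}\ge\epsilon/2$ of $B_i$.

Draw $\nu=\lceil(2/\epsilon)^{N-2}\log(2\rho)\rceil$ independent uniform tuples $(b_3,\dots,b_N)$. By the union bound, with probability at least $\frac12$ every $r\in S$ has $\prod_{i\ge3}f_{ir}(b_i)\ne0$ for at least one tuple. Fix such an outcome. On $U_1\times U_2$, a generic linear combination of the $\nu$ bilinear forms equals
$$
\sum_{r\in S}\gamma_rf_{1r}(x_1)f_{2r}(x_2),\qquad\text{with all }\gamma_r\ne0.
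$$
By Sylvester's rank inequality, its rank is at least $p_1+p_2-|S|$. By (5.10), its rank is at most some $\eta=O(\nu q^2/\epsilon^2)$.

The same argument gives $p_i+p_j\le|S|+\eta$ for every pair $i\ne j$. Summing over the pairs, we obtain
$$
\frac{2(N-1)}N\sum_ip_i\le(N-1)(|S|+\eta).
$$
Adding (5.9) gives (5.7). ∎

We can now prove the main result.

**Theorem 5.8.** *Let $N\ge3$ and $q\ge2$, and let $\mu$ be given by (1.1). For every $R\ge2$,*
$$
(R-1)\log\mu+\log R\le C^\star(R)\le(R+1)\log(3\mu).\tag{5.11}
$$
*Moreover,*
$$
C^\star(R)=R\log\mu+O_{N,q}\big(R^{N/(N+1)}\log R\big).\tag{5.12}
$$

*Proof.* The lower bounds follow from Proposition 2.3 and (4.1). For the upper bounds we must estimate $\sum_i\log|A_i|$.

Apply Lemma 5.7 with $\epsilon=\rho^{-1/(N+1)}$. Both $\epsilon\rho$ and $\eta$ are then $O_{N,q}(R^{N/(N+1)}\log R)$. For (5.12) it therefore suffices to prove
$$
\sum_i\log|B_i|\le\rho\log\mu+O_N(\eta).\tag{5.13}
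$$
If $q=2$, this follows from (2.1) and (5.7). The upper bound in (5.11) then follows from $K(R)\le2^{NR}$. So assume $q\ge3$, and put $\beta=9/4$.

*Construction of the filtrations.* Start from $B_i$. While the current set is not spread, replace it by a proper hyperplane section containing at least a fraction $1/\beta$ of it. Each step lowers the dimension, so we reach a spread set $B_i^*$ with
$$
|B_i|\le\beta^{\dim B_i-\dim B_i^*}|B_i^*|.
$$
Apply Lemma 5.1 to $B_i^*$ to obtain vectors $v_{ij}\in U_i$. For $t>0$ define
$$
V_i^t=\operatorname{span}\{v_{ij}:1+2u_{B_i^*}(v_{ij})\ge\beta e^t\}\subseteq U_i.
$$
The mass $w_i$ of this filtration is the sum over $j$ of the positive parts of $\log\big((1+2u_{B_i^*}(v_{ij}))/\beta\big)$. Hence
$$
\log|B_i|\le\dim U_i\,\log\beta+w_i.\tag{5.14}
$$

Suppose that $F$ does not vanish on $\prod_iV_i^{t_i}$, and that exactly $k$ of the $t_i$ are positive. By multilinearity, we may take the arguments in these $k$ modes among the spanning vectors $v_{ij}$. Lemma 5.3 gives
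$$
\sum_it_i\le\lambda_k,\qquad\text{where}\quad\lambda_0=0,\quad\lambda_1=\log\frac q\beta,\quad\lambda_k=\log\frac{3^{k-1}\bar q}{\beta^k}\ \ (k\ge2).\tag{5.15}
$$
The sequence $\lambda_k$ is nondecreasing, because $\beta<3\le q\le\frac43\bar q$. Since $N\ge3$,
$$
\lambda_{N-1}=\log\mu-(N-1)\log\beta,\qquad\lambda_N=\lambda_{N-1}+\log\tfrac43.
$$

*Proof of the upper bound in (5.11).* The construction above used no property of $B_i$, so we may also run it with $A_i$ in place of $B_i$. By (5.15), $F$ is $\lambda_N$-bounded. Lemma 5.5 and (5.14) give
$$
\sum_i\log|A_i|\le N\rho\log\beta+\rho\lambda_N=\rho\log(3\mu).
$$

*Proof of (5.13).* We return to the sets $B_i$. Put $\delta=\frac1N\log\frac43$, and define smaller filtrations by
$$
\widetilde V_i^{\,t}=(V_i^t\cap Y_i)+V_i^{t+\delta}\subseteq V_i^t,\qquad t>0.
$$
We claim that $F$ is $\lambda_{N-1}$-bounded for these. Suppose that it does not vanish on $\prod_i\widetilde V_i^{\,t_i}$.

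If some $t_i$ is zero, then (5.15) gives $\sum_it_i\le\lambda_{N-1}$. If all $t_i$ are positive, then all arguments lie in the spaces $U_i$. By the second property in Lemma 5.7, the summands $V_i^{t_i}\cap Y_i$ contribute nothing. So $F$ does not vanish on $\prod_iV_i^{t_i+\delta}$, and (5.15) gives $\sum_it_i\le\lambda_N-N\delta=\lambda_{N-1}$. This proves the claim.

To compute the new masses, put $g_i(t)=\dim V_i^t-\dim(V_i^t\cap Y_i)$. For $t>0$ we have $g_i(t)\le p_i$ and
$$
\dim\widetilde V_i^{\,t}=\dim V_i^t-g_i(t)+g_i(t+\delta).
$$
The new mass in mode $i$ is therefore $w_i-\int_0^\delta g_i(t)\,dt\ge w_i-\delta p_i$. Lemma 5.5 now gives
$$
\sum_iw_i\le\rho\lambda_{N-1}+\delta\sum_ip_i.
$$
Since $N\ge3$, we have $\delta\le\frac{N-2}N\log\beta$. Combining this with (5.14) and (5.7), we obtain
$$
\begin{aligned}
\sum_i\log|B_i|&\le\Big(\sum_i\dim U_i+\frac{N-2}N\sum_ip_i\Big)\log\beta+\rho\lambda_{N-1}\\
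&\le(N-1)(\rho+\eta)\log\beta+\rho\lambda_{N-1}\\
&=\rho\log\mu+(N-1)\eta\log\beta.
\end{aligned}
$$
This is (5.13). ∎

**Remark 5.9.** By Proposition 2.3, the theorem also counts tensors: $\lim_{R\to\infty}\lim_{n\to\infty}|\mathcal T_n|^{1/(nR)}=\mu$. We have not determined $K(R)$ exactly for $R\ge2$, and we do not claim that the error term in (5.12) is sharp. For $q=2$, Example 1 gives $K(R)\ge(R+1)2^{(N-1)R}$. For matrices this value is exact [5], and we do not know whether it remains exact for $N\ge3$.
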